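# OPTIMAL ACCELERATION FOR SMOOTH QUASI-CONVEX OPTIMIZATION PROBLEMS WITH ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected subgradient methods zig-zag when the gradient is nearly opposite to a normal of the constraint set, and their known error bounds for quasi-convex problems deteriorate as the norm $G$ of the gradient at the solution grows. We show that, for smooth problems, a nonzero $G$ is in fact what makes acceleration possible. Let the objective be quasi-convex with $L$-Lipschitz gradient on $\mathbb R^n$, and let the constraint set be closed and convex with diameter at most $D$. The oracle returns values, gradients and unit quasi-subgradients, also at infeasible points. We give a method whose only parameters are $L$ and $D$ and which finds a feasible $\epsilon$-optimal point with
$$O\Big(1+\sqrt{LD^2/\epsilon}+\frac{L^2D^2}{G^2+L\epsilon}\Big)$$
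oracle calls. We prove that, in high dimension, this is optimal among deterministic methods for all values of $L,D,G,\epsilon$. Thus the best possible error after $N$ calls drops from order $LD^2/N$ to order $LD^2/N^2$, the optimal rate of smooth convex optimization, when $N$ passes a threshold of order $(LD/G)^2$.

2020 *Mathematics Subject Classification.* Primary 90C26, 90C60; Secondary 65K05.

*Key words and phrases.* Quasi-convex optimization; conditional subgradient method; acceleration; oracle complexity.

## 1. Introduction

Our subject is the problem
$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in X,\end{array}\tag{1.1}$$
with a quasi-convex objective $f:\mathbb R^n\to\mathbb R$ and a nonempty closed convex set $X$. Its solution set is written $X^*$ and its optimal value $f_*$. Such problems have been studied in mathematical economics at least since Arrow and Enthoven [1].

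The standard large-scale method for (1.1) takes a step against a unit normal $g_k$ of the current sublevel set and projects onto $X$. It was analyzed by Nesterov [19], Kiwiel [13] and Konnov [14]. An inexact version is studied in [10], and recent work on the strongly quasi-convex case appears in [12]. The method zig-zags when $g_k$ is nearly opposite to a normal of $X$. Following the work of Larsson et al. [15] on convex problems, Hu, Yu, Li and Yang [11] proposed to speed it up by the conditional subgradient iteration
$$x_{k+1}=P_X\big(x_k-v_k(g_k+\mu_k)\big),\qquad \mu_k\in N_X(x_k).$$
They proved convergence under the Hölder condition $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ on $\mathbb R^n$. However, the rate $O(N^{-p/2})$ later obtained in [9] is the same with or without the normal vector. This leaves open how much speed-up is possible in the situation that causes zig-zagging.

The question takes a precise form when $\nabla f$ is $L$-Lipschitz and $X$ has diameter at most $D$. At a solution $x^*$, the vector $-\nabla f(x^*)$ is normal to $X$, so the situation in question is
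$$G:=\|\nabla f(x^*)\|>0.$$
The Hölder condition then fails for every $p>1$. The best published dimension-free guarantee that we know for this class is Nesterov's bound [20, (2.20)] on the error after $N$ oracle calls,
$$\frac{GD}{\sqrt N}+\frac{LD^2}{2N}.\tag{1.2}$$
It is $O(1/N)$ when $G=0$ (see also [7]), but only $O(1/\sqrt N)$ when $G>0$. For convex objectives, the optimal rate is $O(LD^2/N^2)$ regardless of $G$ [2, 18].

Accelerated rates are also known for $\gamma$-quasar-convex functions, which satisfy $\langle\nabla f(x),x-x^*\rangle\ge\gamma(f(x)-f_*)$; see [5, 8]. Martínez-Rubio [16] treated constraints in this class with $\gamma^{-1}\sqrt{LD^2/\epsilon}$ calls, up to logarithmic factors. His result applies to a smooth quasi-convex function whose gradient vanishes nowhere on $X$, with $\gamma$ depending on $\min_X\|\nabla f\|$. The condition $G>0$ gives no such information.

**Example 1.1.** Let $X=[0,10]\times\{0\}$ and $f(x)=\varphi(x_1+5x_2)$ with $\varphi(s)=s+\sin s$. This is an increasing transformation of the objective in [11, Example 1.1]. The solution is the origin, and $G=2\sqrt{26}$. Yet the gradient vanishes at the feasible nonoptimal point $(\pi,0)$, so $f$ is not $\gamma$-quasar-convex on $X$ for any $\gamma>0$.

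We determine, up to absolute constants, the dimension-free deterministic oracle complexity of (1.1) for objectives that are quasi-convex with $L$-Lipschitz gradient on $\mathbb R^n$. It is
$$\Theta\Big(1+\sqrt{\frac{LD^2}{\epsilon}}+\frac{L^2D^2}{G^2+L\epsilon}\Big).\tag{1.3}$$
In particular, when $G>0$, the rate $N^{-1/2}$ in (1.2) can be replaced by $N^{-2}$. The whole price of replacing convexity by quasi-convexity is then a constant factor and an additive $O(L^2D^2/G^2)$ calls, independently of the accuracy.

The method attaining (1.3) knows none of $G$, $f_*$ and $\epsilon$. It needs no line search, stores $O(1)$ vectors, and makes at most one projection per call. It does call the oracle slightly outside $X$, and it needs a unit quasi-subgradient at stationary points. Unlike [11], we do not treat nondifferentiable objectives. Our absolute constants are large and have not been optimized.

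The upper bound rests on three observations. First, along the tangent plane of a level set, the convexity inequality holds up to a fourth-order error, provided the gradient is not small (Lemma 2.3). Second, a test of two oracle calls either shows that a feasible point is close to a sublevel set lying outside $X$, or yields a deep cut (Lemma 4.2). Third, closeness to that sublevel set is a convex condition which forces a large gradient, so it survives the averaging in an accelerated method (Lemma 4.1).

Section 2 fixes the setting and proves two inequalities. Section 3 studies a variant of the conditional subgradient method, which serves as a warm start. The accelerated method is analyzed in section 4, and the matching lower bound is proved in section 5.

## 2. Notations and preliminary results

We work in $\mathbb R^n$ with the Euclidean norm. The symbols $\mathbf B(x,r)$, $P_X$ and $N_X(x)$ stand for the closed ball, the projection onto $X$ and the normal cone to $X$ at $x$. We put $[s]_+=\max\{s,0\}$. A function is quasi-convex if its sublevel sets are convex. A differentiable function is pseudo-convex if $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$.

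The following assumptions are in force throughout.

- The function $f$ is quasi-convex and differentiable on $\mathbb R^n$, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.
- The set $X$ is closed and convex, has diameter at most $D$, and contains a given point $x_{\rm in}$.

We put $G:=\max_{x\in X^*}\|\nabla f(x)\|$, fix $x^*\in X^*$ attaining this maximum, and write $F:=f-f_*$.

**Definition 2.1** ([10, 13]). A vector $g$ is a quasi-subgradient of $f$ at $y$ if $\langle g,w-y\rangle\le0$ whenever $f(w)<f(y)$.

A unit quasi-subgradient always exists, by separation, and $\nabla f(y)$ is a quasi-subgradient by quasi-convexity. An *oracle call* at $y\in\mathbb R^n$ returns $f(y)$, $\nabla f(y)$ and a unit quasi-subgradient $g(y)$, which equals $\nabla f(y)/\|\nabla f(y)\|$ when $\nabla f(y)\neq0$. For pseudo-convex $f$ this is the ordinary first-order oracle, because any unit vector will do at a stationary point.

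An *$\epsilon$-solution* is a point $x\in X$ with $F(x)\le\epsilon$. We count the calls up to and including the first call at an $\epsilon$-solution.

Replacing $f$ by $f(D\,\cdot)/(LD^2)$ and $X$ by $X/D$ turns $(L,D,G,\epsilon)$ into $(1,1,G/(LD),\epsilon/(LD^2))$. **We therefore take $L=D=1$, except where these letters appear explicitly.** Then
$$|f(w)-f(y)-\langle\nabla f(y),w-y\rangle|\le\tfrac12\|w-y\|^2 .\tag{2.1}$$
Definition 2.1 and continuity give
$$\langle g(y),w-y\rangle\ge0\ \Longrightarrow\ f(w)\ge f(y).\tag{2.2}$$

The first lemma applies the geometric argument of [14, 19] to the quadratic bound (2.1).

**Lemma 2.2.** *Let $y,u\in\mathbb R^n$ and $S=\|\nabla f(u)\|$. Then*
$$S^2+2(f(y)-f(u))\le[\langle g(y),y-u+\nabla f(u)\rangle]_+^2 .\tag{2.3}$$
*If the left-hand side is positive, then*
$$\langle g(y),y-u\rangle\ge\sqrt{S^2+2(f(y)-f(u))}-S+\tfrac S2\|g(y)-g(u)\|^2.\tag{2.4}$$

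*Proof.* By (2.1), $f(w)\le f(u)-\frac12S^2+\frac12\|w-u+\nabla f(u)\|^2$ for all $w$. Take for $w$ the projection of $u-\nabla f(u)$ onto the half-space in (2.2). This gives (2.3). For (2.4), take square roots and use $\langle g(y),\nabla f(u)\rangle=S-\frac S2\|g(y)-g(u)\|^2$. □

The second lemma will replace convexity in the accelerated step.

**Lemma 2.3.** *Let $s=\|\nabla f(x)\|>0$, and let $d,d'\in\mathbb R^n$ satisfy $\|d\|,\|d'\|\le\tau\le s/2$. Put*
$$\alpha=\langle g(x),d\rangle,\qquad y=x+d-\alpha g(x),\qquad q=\Big(1+\frac\alpha s\Big)\nabla f(y).\tag{2.5}$$
*Then*
$$f(x+d')\le f(x)+\langle q,d'\rangle+\frac12\|d'-d\|^2+\frac{7\tau^4}{6s^2}.$$

*Proof.* The vector $b=y-x$ is orthogonal to $g(x)$, and $\|b\|\le\tau$. Let $\ell=\langle g(y),b\rangle$ and $p=s\sqrt{1-\langle g(y),g(x)\rangle^2}$. Then $|\ell|\le\tau p/s\le p/2$. Inequality (2.3) with $u=x$ gives
$$f(y)-f(x)\le \ell\langle g(y),\nabla f(x)\rangle+\tfrac12\ell^2-\tfrac12p^2 .$$
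Since $\langle\nabla f(y),b\rangle=\ell\langle g(y),\nabla f(y)\rangle$ and $\|\nabla f(y)-\nabla f(x)\|\le\tau$, we get
$$f(y)-f(x)-\langle\nabla f(y),b\rangle\le\frac{\tau^2p}{s}-\frac38p^2\le\frac{2\tau^4}{3s^2}.$$
Hence, by (2.1) at $y$,
$$f(x+d')\le f(x)+\langle\nabla f(y),d'\rangle+\frac12\|d'-b\|^2+\frac{2\tau^4}{3s^2}.$$
Finally, $d'-b=d'-d+\alpha g(x)$, so
$$\begin{aligned}\frac12\|d'-b\|^2-\frac12\|d'-d\|^2&=\frac\alpha s\langle\nabla f(x),d'\rangle-\frac{\alpha^2}2\\&\le\frac\alpha s\langle\nabla f(y),d'\rangle+\frac{|\alpha|\tau^2}{s}-\frac{\alpha^2}2\\&\le\frac\alpha s\langle\nabla f(y),d'\rangle+\frac{\tau^4}{2s^2}.\end{aligned}$$
The last two displays give the assertion. □

## 3. Lazy conditional subgradient method and convergence analysis

The accelerated method needs a rough estimate of $f_*$. We obtain it with the direction $g_k+\mu_k$ of [11]. Here the direction is normalized, and it is applied to an unprojected sequence whose residual supplies the normal vector. The latter device is used in online learning by Cutkosky and Orabona [3].

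**Algorithm 3.1.** The input is $\lambda=2^{-j}$, with $j$ a positive integer. Put $r=2\lambda$ and $z_0=x_{\rm in}-\nabla f(x_{\rm in})$. For $k=0,\dots,\lambda^{-2}-1$, compute
$$x_k=P_X(z_k),\qquad \mu_k=\frac{z_k-x_k}{\sqrt{\|z_k-x_k\|^2+r^2}},\qquad z_{k+1}=z_k-r\,\frac{g(x_k)+\mu_k}{\|g(x_k)+\mu_k\|}.$$
Return the point $\hat x$ of least objective value among the $x_k$.

Note that $\mu_k\in N_X(x_k)$ and $\|\mu_k\|<1$, so the iteration is well defined.

**Lemma 3.1.** *Algorithm 3.1 returns $\hat x\in X$ with $F(\hat x)\le2\lambda^2$.*

*Proof.* Let $z^*=x^*-\nabla f(x^*)$, so that $\|z_0-z^*\|\le2$. Suppose that $F(x_k)>2\lambda^2=r^2/2$. Write $d=g(x_k)+\mu_k$ and $\zeta=\sqrt{1-\|\mu_k\|^2}$, so that $z_k-x_k=(r/\zeta)\mu_k$. By (2.3) and the Cauchy–Schwarz inequality,
$$\langle g(x_k),x_k-z^*\rangle>\sqrt{G^2+r^2}\ge G\|\mu_k\|+r\zeta .$$
Since $\langle\mu_k,x_k-x^*\rangle\ge0$, we also have $\langle\mu_k,x_k-z^*\rangle\ge-G\|\mu_k\|$. Moreover, $2\langle d,\mu_k\rangle=\|d\|^2-\zeta^2$. Therefore
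$$\langle d,z_k-z^*\rangle>r\zeta+\frac r{2\zeta}\big(\|d\|^2-\zeta^2\big)\ge r\|d\|,$$
and so $\|z_{k+1}-z^*\|^2<\|z_k-z^*\|^2-4\lambda^2$. This cannot hold for all $\lambda^{-2}$ indices $k$. □

## 4. Accelerated method and convergence analysis

We first describe an inner method that uses a guess $\Gamma$ for $G$, and then remove the need to know $G$. Put $c=2^{-9}$ and $a=c/64=2^{-15}$. For $\lambda=2^{-j}$ with $j\ge1$, define
$$\tau_k=\Big(\frac1\lambda+\frac{ck}4\Big)^{-1},\qquad A_k=\frac{a\lambda^4}{\tau_k^4},\qquad \bar k=\frac4c\Big(\frac1{\lambda^2}-\frac1\lambda\Big).$$
Then $\bar k$ is a positive integer, $\tau_0=\lambda$ and $\tau_{\bar k}=\lambda^2$. From $\tau_k/\tau_{k-1}=1-c\tau_k/4$ we obtain, for $1\le k\le\bar k$,
$$(1-\tau_k)\tau_{k-1}\le\tau_k,\qquad (1-c\tau_k)A_k\le A_{k-1},\qquad A_k\tau_k^2\le a.\tag{4.1}$$

**Algorithm 4.1.** The input consists of $\lambda$, a number $\Gamma\ge128\lambda$, and a point $\hat x\in X$ with $F(\hat x)\le2\lambda^2$. Put $t=f(\hat x)-\lambda\Gamma/16$. Call $z\in X$ *admissible* if $f(z-\lambda g(z))\le t$. A *correction step* replaces an inadmissible $z$ by
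$$P_X\Big(z-\frac\lambda8\big(g(z)+g(z-\lambda g(z))\big)\Big).$$

1. Set $z=\hat x$, and make correction steps until $z$ is admissible. Put $\bar x=z$.
2. Start a *run*: set $x=\bar x$, $k=0$ and $W=0$, leaving $z$ unchanged.
3. Make correction steps until $z$ is admissible.
4. Make a *momentum step*: increase $k$ by one, compute $q$ by (2.5) with $d=\tau_k(z-x)$, and put
$$z^+=P_X(z-A_k\tau_kq),\qquad x^+=x+\tau_k(z^+-x).$$
Add $\|z^+-z\|^2$ to $W$, and replace $(x,z)$ by $(x^+,z^+)$.
5. If $\tau_kW>\lambda^2$, abandon the run and go to 2. Otherwise, stop if $k=\bar k$, and go to 3 if $k<\bar k$.

The algorithm also stops when the total number of correction and momentum steps reaches $2^{15}\lambda^{-2}$. Its *candidates* are $\bar x$ and all the points $x^+$. It returns the candidate of least objective value. If it stops before $\bar x$ is defined, it returns nothing.

All candidates lie in $X$. The level $t$ is below the optimal value, since
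$$f_*-t\ge\lambda\Gamma/16-2\lambda^2>0.\tag{4.2}$$
The next lemma holds whether or not $\Gamma$ is a good guess.

**Lemma 4.1.** *At the beginning of every momentum step,*
$$\|\nabla f(x)\|\ge\frac\Gamma{64}+\frac{F(x)}{2\lambda}\ge2\lambda.\tag{4.3}$$
*In particular, the step is well defined. Every candidate has gradient norm at least $\Gamma/128$.*

*Proof.* We may assume that $\bar x$ is defined. Then the closed convex set $K=\{w:f(w)\le t\}$ is nonempty. If $x\in X$ and $\operatorname{dist}(x,K)\le2\lambda$, then (2.1) gives $f(x)-t\le2\lambda\|\nabla f(x)\|+2\lambda^2$. Together with (4.2) and $\Gamma\ge128\lambda$, this implies (4.3).

Let $e(w)=[\operatorname{dist}(w,K)-\lambda]_+$. This function is convex and 1-Lipschitz, and it vanishes at admissible points. We claim that $e(x)^2\le\tau_kW$ after $k$ momentum steps of a run. For $k=0$ this holds because $\bar x$ is admissible. For the inductive step, $z$ is admissible, so $e(z^+)\le\|z^+-z\|$. The convexity of $e^2$ and (4.1) then give
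$$e(x^+)^2\le(1-\tau_k)e(x)^2+\tau_ke(z^+)^2\le\tau_k\big(W+\|z^+-z\|^2\big),$$
where $W$ denotes the value before the step.

A run continues only while $\tau_kW\le\lambda^2$. Hence $\operatorname{dist}(x,K)\le2\lambda$ at the beginning of every momentum step, and (4.3) holds there. It holds at $\bar x$ as well. Finally, $\|x^+-x\|\le\lambda\le\Gamma/128$, which proves the last assertion. □

We compare the iterates with a point $u$ satisfying
$$u\in X,\qquad\Gamma\le\|\nabla f(u)\|\le2\Gamma,\qquad F(u)\le\lambda^2.\tag{4.4}$$
If $\Gamma\le G\le2\Gamma$, one may take $u=x^*$. Other choices of $u$ will be needed when $G$ is unknown. The following lemma contains the basic inequalities of the method.

**Lemma 4.2.** *Let $u$ satisfy (4.4), and put $E=f-f(u)$.*

(i) *Every correction step decreases $\|z-u\|^2$ by at least $\lambda^2/16$.*

(ii) *The point $\bar x$ is defined, and $F(\bar x)\le3\lambda$.*

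(iii) *Every momentum step with $E(x)\ge0$ satisfies*
$$A_kE(x^+)+\tfrac12\|z^+-u\|^2\le A_{k-1}E(x)+\tfrac12\|z-u\|^2-\tfrac14\|z^+-z\|^2+2a\lambda^2 .$$

*Proof.* Write $S=\|\nabla f(u)\|$.

(i) We have $0<f(u)-t\le\lambda^2+\lambda\Gamma/16\le\lambda S/8$. Also, $\sqrt{S^2-\lambda S/4}\ge S-\lambda/4>0$. Thus (2.4) yields
$$\langle g(y),y-u\rangle\ge\tfrac S2\|g(y)-g(u)\|^2-\tfrac\lambda4\qquad\text{whenever }f(y)>t.$$
Let $z\in X$ be inadmissible, and put $g_0=g(z)$, $w=z-\lambda g_0$ and $g_1=g(w)$. The last inequality applies to $w$, and by (4.2) also to $z$. Consequently,
$$\begin{aligned}\langle g_0+g_1,z-u\rangle&=\langle g_0,z-u\rangle+\langle g_1,w-u\rangle+\lambda\langle g_0,g_1\rangle\\&\ge\tfrac S4\|g_0-g_1\|^2-\tfrac\lambda2+\lambda-\tfrac\lambda2\|g_0-g_1\|^2\ \ge\ \tfrac\lambda2 .\end{aligned}$$
Since $P_X$ is nonexpansive and $\|g_0+g_1\|\le2$, the squared distance to $u$ decreases by at least $\lambda^2/8-\lambda^2/16$.

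(ii) By (i), step 1 ends after at most $16\lambda^{-2}$ corrections. If $\hat x$ is admissible, then $\bar x=\hat x$ and the bound is clear. Otherwise,
$$t<f(\hat x-\lambda g(\hat x))\le f(\hat x)-\lambda\|\nabla f(\hat x)\|+\lambda^2/2,$$
so $\|\nabla f(\hat x)\|\le\Gamma/16+\lambda/2\le\Gamma/2$. It follows that $\Gamma\le S\le\Gamma/2+1$. Hence $\Gamma\le2$, and $\|\nabla f\|\le2$ on $X$. As $\bar x$ is admissible, (2.1) and (4.2) give $f(\bar x)\le t+2\lambda+\lambda^2/2\le f_*+3\lambda$.

(iii) Write $\tau=\tau_k$ and $s=\|\nabla f(x)\|$. By (4.3), $\tau\le\lambda\le s/2$. So, in the notation of (2.5), $\frac12\le1+\alpha/s\le\frac32$ and $\|\nabla f(y)\|\ge s/2$. Thus $q=\|q\|g(y)$ with $\|q\|\ge s/4$.

Since $y-x$ is orthogonal to $g(x)$, (2.2) shows that $f(y)\ge f(x)$. Therefore (2.4) gives
$$\langle g(y),y-u\rangle\ge\sqrt{S^2+2E(x)}-S\ge\frac{E(x)}{S+E(x)/(2S)}.$$
By (4.3), the denominator is at most $2\Gamma+F(x)/(2\lambda)\le128s$. Hence $\langle q,y-u\rangle\ge cE(x)$. Moreover,
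$$\langle q,y-x\rangle=(1+\alpha/s)\langle\nabla f(y)-\nabla f(x),y-x\rangle\le\tfrac32\tau^2 .$$
Subtracting, we obtain $\langle q,u-x\rangle\le-cE(x)+\frac32\tau^2$.

Now apply Lemma 2.3 with $d'=\tau(z^+-x)$. Since $\tau\ge\lambda^2$ and $s\ge2\lambda$, we have $\frac32\tau^3+\frac76\tau^4/s^2\le2\tau^4/\lambda^2$, and so
$$E(x^+)\le(1-c\tau)E(x)+\tau\langle q,z^+-u\rangle+\frac{\tau^2}2\|z^+-z\|^2+\frac{2\tau^4}{\lambda^2}.\tag{4.5}$$
The variational inequality of the projection gives
$$A_k\tau\langle q,z^+-u\rangle\le\tfrac12\big(\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2\big).$$
Multiply (4.5) by $A_k$, and use this inequality and (4.1). □

A run is abandoned only if $z$ has moved a great deal. The next proof shows that this movement pays for the lost steps.

**Theorem 4.3.** *If $u$ satisfies (4.4), then Algorithm 4.1 returns a point $v\in X$ with $f(v)\le f(u)+2^{15}\lambda^4$.*

*Proof.* A point is returned by Lemma 4.2(ii). We may assume that $E\ge0$ at every candidate, since otherwise there is nothing to prove. We follow the nonnegative quantity
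$$\Phi=A_kE(x)+\tfrac12\|z-u\|^2,$$
omitting its first term during step 1. Initially $\Phi\le\frac12$. By Lemma 4.2, a correction step decreases $\Phi$ by at least $\lambda^2/32$, and an execution of step 2 increases it by at most $A_0E(\bar x)\le3a\lambda$.

If a run is abandoned after $k$ momentum steps, then $W>\lambda^2/\tau_k=\lambda+c\lambda^2k/4$. By Lemma 4.2(iii), these momentum steps and the following execution of step 2 change $\Phi$ by at most
$$2a\lambda^2k-\frac W4+3a\lambda\le-\frac{c\lambda^2k}{32}.$$
The momentum steps of the run in progress increase $\Phi$ by at most $2a\lambda^2\bar k\le\frac18$.

At any time, let $n_1$ be the number of correction steps made so far, and $n_2$ the number of momentum steps in abandoned runs. Adding the estimates above gives
$$\Phi+\frac{\lambda^2n_1}{32}+\frac{c\lambda^2n_2}{32}\le\frac12+3a\lambda+\frac18\le1 .$$
The total number of steps is thus at most $n_1+n_2+\bar k\le36/(c\lambda^2)<2^{15}\lambda^{-2}$. So the step limit is never reached, and the algorithm stops with $k=\bar k$. At that time $E(x)\le1/A_{\bar k}=2^{15}\lambda^4$. □

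Trying all dyadic values of $\Gamma$ would cost a logarithmic factor. The next lemma avoids this loss. It shows that a nearly optimal point with too large a gradient can be traded for a more accurate point, with the error and the gradient norm reduced in proportion.

**Lemma 4.4.** *Let $0<\Delta\le G^2/8$, let $v\in X$ satisfy $F(v)\le\Delta$, and put $S=\|\nabla f(v)\|$. If $G\le s\le S/8$, then there is $u\in X$ with $\|\nabla f(u)\|=s$ and $F(u)\le36\Delta s/S$.*

*Proof.* By continuity, some point $u=(1-\theta)v+\theta x^*$ with $\theta\in[0,1]$ has $\|\nabla f(u)\|=s$. Put
$$v'=v-\frac{4\Delta}Sg(v),\qquad x'=x^*-\frac{3\Delta}Gg(x^*),\qquad u'=(1-\theta)v'+\theta x'.$$
By (2.1), both $f(v')$ and $f(x')$ are at most $f_*-2\Delta$. By quasi-convexity, so is $f(u')$. Since $\|u-u'\|\le3\Delta/G$, we have $\frac12\|u-u'\|^2\le\Delta$. Hence
$$2\Delta\le f(u)-f(u')\le s\Big(\frac{4\Delta}S+\frac{3\Delta\theta}G\Big)+\Delta .$$
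As $s\le S/8$, this implies $\theta\ge G/(6s)$.

Next write $u=(1-\theta)v'+\theta x''$, where $x''=x^*+\frac{1-\theta}\theta(v-v')$. Then
$$\delta:=\|x''-x^*\|\le\frac{24\Delta s}{GS}\le G .$$
So $f(u)\le\max\{f(v'),f(x'')\}\le f_*+\frac32G\delta\le f_*+36\Delta s/S$. □

We can now state the complete method.

**Algorithm 4.2.** Let $\Gamma_7$ be the least power of two that is at least $\|\nabla f(x_{\rm in})\|+1$. For $j=8,9,\dots$, put
$$\lambda_j=2^{-j},\qquad\sigma_j=128\lambda_j,\qquad\Delta_j=2^{15}\lambda_j^4,$$
and carry out the following stage.

1. Run Algorithm 3.1 with input $\lambda_j$ to obtain $\hat x_j$.
2. For every $\Gamma\in\{\sigma_j\}\cup\{2^{-i}\Gamma_{j-1}:i=0,\dots,19\}$ with $\Gamma\ge\sigma_j$, run Algorithm 4.1 with input $(\lambda_j,\Gamma,\hat x_j)$.
3. Consider the points returned in step 2 whose objective value is within $2\Delta_j$ of the least returned value. Let $\Gamma_j$ be the largest guess that produced such a point, and let $v_j$ be that point. If nothing was returned, put $\Gamma_j=\sigma_j$.

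Let $f_N$ be the least objective value at the feasible points among the first $N$ oracle calls. Our main result is the following.

**Theorem 4.5.** *There is an absolute constant $C$ such that, under the assumptions of section 2 and for every $\epsilon>0$, Algorithm 4.2 satisfies $f_N-f_*\le\epsilon$ whenever*
$$N\ge C\Big(1+\sqrt{\frac{LD^2}\epsilon}+\frac{L^2D^2}{G^2+L\epsilon}\Big).$$
*In particular, if $G>0$, then*
$$f_N-f_*\le\frac{4C^2LD^2}{N^2}\qquad\text{for all }N\ge2C\Big(1+\frac{L^2D^2}{G^2}\Big).$$

*Proof.* Normalize $L=D=1$. If $G>0$, let $\Gamma^*$ be the integer power of two in $(G/2,G]$. We prove by induction on $j\ge8$ that
$$\sigma_j\le G\quad\Longrightarrow\quad v_j\text{ exists},\quad F(v_j)\le4\Delta_j,\quad\Gamma_j\ge\Gamma^*.\tag{4.6}$$

Assume $\sigma_j\le G$. Then $\sigma_j\le\Gamma^*$, since $\sigma_j$ is a power of two. Note also that $\Delta_j\le\lambda_j^2$. It suffices to find a guess $\Gamma\ge\Gamma^*$ tried at stage $j$ and a point $u\in X$ with
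$$\Gamma\le\|\nabla f(u)\|\le2\Gamma,\qquad F(u)\le\Delta_j .\tag{4.7}$$
Indeed, by Theorem 4.3 this guess returns a point with $F\le2\Delta_j$. All returned points are feasible, so this point is among those considered in step 3. Hence $\Gamma_j\ge\Gamma$ and $F(v_j)\le4\Delta_j$.

If $\Gamma^*$ is tried, then (4.7) holds with $\Gamma=\Gamma^*$ and $u=x^*$. There are three cases.

*Case 1: $j=8$.* Here $G\ge\frac12$, so $\Gamma^*\le G\le\Gamma_7\le2(G+2)<20\Gamma^*$. Thus $\Gamma^*$ is tried.

*Case 2: $j>8$ and $\sigma_{j-1}>G$.* Then $\Gamma^*=\sigma_j$, which is tried.

*Case 3: $j>8$ and $\sigma_{j-1}\le G$.* By induction, $\Gamma_{j-1}\ge\Gamma^*$ and $F(v_{j-1})\le64\Delta_j$. If $\Gamma^*$ is not tried, then $\Gamma:=2^{-19}\Gamma_{j-1}\ge2\Gamma^*>G$, and this guess is tried. Lemma 4.1 gives $\|\nabla f(v_{j-1})\|\ge\Gamma_{j-1}/128=2^{12}\Gamma$. Moreover, $64\Delta_j\le64\lambda_j^2\le G^2/8$. Lemma 4.4 therefore provides $u\in X$ with $\|\nabla f(u)\|=\Gamma$ and
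$$F(u)\le36\cdot64\cdot2^{-12}\Delta_j\le\Delta_j .$$
This establishes (4.7), and hence (4.6).

Each stage tries at most 21 guesses, and each step of Algorithms 3.1 and 4.1 uses a bounded number of calls. So stages $8,\dots,j$ use $O(4^j)$ calls in total.

If $G^2\le\epsilon$, take the least $j\ge8$ with $2\lambda_j^2\le\epsilon$. Then $\hat x_j$ is an $\epsilon$-solution by Lemma 3.1, and $4^j=O(1+1/\epsilon)$. If $G^2>\epsilon$, take the least $j\ge8$ with $\sigma_j\le G$ and $4\Delta_j\le\epsilon$. Then $v_j$ is an $\epsilon$-solution by (4.6), and $4^j=O(1+G^{-2}+\epsilon^{-1/2})$.

Since $1/\max\{G^2,\epsilon\}\le2/(G^2+\epsilon)$, the first assertion follows. For the second, take $\epsilon=4C^2/N^2$. □

Under quadratic growth, restarting gives the accelerated linear rate familiar from strongly convex optimization.

**Corollary 4.6.** *Suppose in addition that $F(x)\ge\frac\mu2\operatorname{dist}^2(x,X^*)$ on $X$ and $\|\nabla f\|\ge G_0$ on $X^*$, where $\mu\in(0,L]$ and $G_0>0$ are known. For $0<\epsilon\le\mu D^2/2$, an $\epsilon$-solution can be found with*
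$$O\Big(\sqrt{\frac L\mu}\,\log\frac{\mu D^2}\epsilon+\frac{L^2D^2}{G_0^2}\Big)$$
*oracle calls, using projections onto intersections of $X$ with balls.*

*Proof.* Put $R_i=2^{-i}D$ and $x^0=x_{\rm in}$. Suppose $x^i\in X$ and $\operatorname{dist}(x^i,X^*)\le R_i$. Then the minimizers of $f$ on $X\cap\mathbf B(x^i,R_i)$ belong to $X^*$. Run Algorithm 4.2 on this set from $x^i$ for
$$\big\lceil C\big(1+\sqrt{32L/\mu}+4L^2R_i^2/G_0^2\big)\big\rceil$$
calls. By Theorem 4.5, it finds a point $x^{i+1}$ with $F(x^{i+1})\le\mu R_i^2/8$, and hence $\operatorname{dist}(x^{i+1},X^*)\le R_{i+1}$. Summing the costs until $\mu R_i^2/8\le\epsilon$ gives the bound. □

## 5. Lower complexity bound

We now show that Theorem 4.5 cannot be improved for any values of the parameters, even for pseudo-convex objectives. We use the classical lower bound for smooth convex minimization [17], whose exact constant is given in [4]:

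> There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$ and $R>0$, and let the dimension be sufficiently large in terms of $m$. For every deterministic method that returns a point after $m$ evaluations of the value and gradient, there is a convex function with 1-Lipschitz gradient and a minimizer of norm at most $R$ on which the returned point has error at least $c_0R^2/m^2$.

The last term of (1.3) needs a separate construction. It combines the resisting oracle of [17], smoothed in the spirit of [6], with a small well placed just outside $X$.

**Theorem 5.1.** *There is an absolute constant $c_1>0$ with the following property. Let $L,D,\epsilon>0$ and $G\ge0$, let $n$ be sufficiently large in terms of these numbers, and let*
$$X=\{x\in\mathbb R^{n-1}\times\{0\}:\|x\|\le D/2\}.$$
*For every deterministic method there is a pseudo-convex function $f$, satisfying the assumptions of section 2 and with $\|\nabla f\|=G$ on $X^*$, on which the method needs at least*
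$$c_1\Big(1+\sqrt{\frac{LD^2}\epsilon}+\frac{L^2D^2}{G^2+L\epsilon}\Big)$$
*oracle calls to reach an $\epsilon$-solution. This holds even if the method knows $G$ and may query all of $\mathbb R^n$.*

*Proof.* Normalize $L=D=1$. It suffices to treat the three terms separately, and the first is trivial.

For the second term, take $f(y,h)=\phi(y)+Gh$ for $(y,h)\in\mathbb R^{n-1}\times\mathbb R$. Here $\phi$ is convex, with 1-Lipschitz gradient and a minimizer of norm at most $\frac12$. Then $\|\nabla f\|=G$ on $X^*$, and a call to $f$ can be simulated by a call to $\phi$. Apply the classical bound to the method that returns the best feasible query. It shows that $\Omega(\epsilon^{-1/2})$ calls are needed.

For the third term, put
$$r=4\sqrt{G^2+\epsilon},\qquad m=\lfloor1/(36r^2)\rfloor .$$
We construct $f$ such that none of the first $m$ queries is an $\epsilon$-solution. This suffices, because $m+1>1/(576(G^2+\epsilon))$. We may assume $m\ge1$, so that $r\le\frac16$. Let $n\ge2m+1$, $\beta=r/(2m)$ and $\eta=\beta/6$.

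*The smoothed maximum.* For a vector $\xi$ of any finite length, define
$$M(\xi)=\max\Big\{\langle w,\xi\rangle-\frac\beta2\|w\|^2:\ w\ge0,\ \sum_iw_i=1\Big\}.$$
The function $M$ is convex and nondecreasing, and $M(\xi)\ge\max_i\xi_i-\beta/2$. Its gradient is the maximizer $w$, which is $\beta^{-1}$-Lipschitz in $\xi$. The maximizer has the form $w_i=[\xi_i-\vartheta]_+/\beta$, and $w_i\le1$ forces $\vartheta\ge\max_i\xi_i-\beta$. Consequently:

(∗) An entry lying at least $\beta$ below another entry has weight zero. Deleting it changes neither $M$ nor the other weights.

*The answers.* Given the $k$-th query $x_k$, where $1\le k\le m$, choose a unit vector $p_k\in\mathbb R^{n-1}\times\{0\}$ orthogonal to $p_1,\dots,p_{k-1}$ and to $x_1,\dots,x_k$. Put
$$\xi_k(x)=\langle p_k,x\rangle+2r-k\beta .$$
Answer with the value and gradient at $x_k$ of
$$r^2/8+\eta M(\xi_1(x),\dots,\xi_k(x)).\tag{5.1}$$
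This gradient is nonzero, so it determines $g(x_k)$.

*The function.* Define $\omega,\psi:[0,\infty)\to\mathbb R$ by
$$\omega(0)=\psi(0)=0,\qquad\omega'(s)=\min\{s,r\},\qquad\psi'(s)=\tfrac12\min\{s,[r-s]_+\}.$$
Thus $\psi(r/2)=r^2/16$, and $\psi(s)=r^2/8$ for $s\ge r$. After the $m$ queries, choose $\kappa\in(0,1]$ with $\kappa\,\omega(\|x_k\|+1)\le r$ for all $k\le m$. With $e_n$ the last coordinate vector, put
$$x^*=-3r\sum_{i=1}^mp_i,\qquad b=\frac G{1/2+\eta\kappa},\qquad z^*=x^*-be_n .$$
Then $x^*\in X$, $b\le r/2$ and $\|z^*\|\le1$. Finally, let
$$\xi_0(x)=\kappa\,\omega(\|x-z^*\|),\qquad H(x)=M(\xi_0(x),\dots,\xi_m(x)),$$
$$f(x)=\psi(\|x-z^*\|)+\eta H(x).$$

*Smoothness.* The first term of $f$ has a $\frac12$-Lipschitz gradient, because $|\psi''|\le\frac12$ almost everywhere and $0\le\psi'(s)/s\le\frac12$. The map $(\xi_0,\dots,\xi_m)$ is $\sqrt2$-Lipschitz, and $\nabla\xi_0$ is 1-Lipschitz. So $\nabla H$ has Lipschitz constant at most $2/\beta+1\le3/\beta$. It follows that $\nabla f$ is 1-Lipschitz.

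*Pseudo-convexity.* The function $H$ is convex. On $\mathbf B(z^*,r)$ we have $\xi_i\le-\beta\le\xi_0-\beta$ for $i\ge1$. By (∗),
$$H(x)=\tfrac\kappa2\|x-z^*\|^2-\tfrac\beta2\qquad\text{on }\mathbf B(z^*,r).$$
Outside this ball, $H\ge\xi_0-\frac\beta2>\frac\kappa2r^2-\frac\beta2$, and the first term of $f$ is constant. Hence $f$ is a strictly increasing function of $H$, and $\nabla f$ is everywhere a positive multiple of $\nabla H$. Thus $f$ is quasi-convex and pseudo-convex. Its only minimizer on $X$ is $P_X(z^*)=x^*$, and $\|\nabla f(x^*)\|=(\frac12+\eta\kappa)b=G$.

*Consistency.* Let $k\le m$. Then $\|x_k-z^*\|\ge\langle p_m,x_k-z^*\rangle=3r$, so the first term of $f$ equals $r^2/8$ near $x_k$. We also have $\xi_k(x_k)=2r-k\beta\ge r+\beta$, while $\xi_0(x_k)\le r$ and $\xi_i(x_k)=2r-i\beta$ for $i>k$. By (∗), $f$ has the same value and gradient at $x_k$ as (5.1). So the method, run on $f$, makes exactly the queries $x_1,\dots,x_m$.

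Since $H(x_k)>H(x^*)$, each of these queries satisfies
$$f(x_k)-f_*>\psi(r)-\psi(r/2)=r^2/16\ge\epsilon .$$
None of them is an $\epsilon$-solution. □

**Remark 5.2.** Theorems 4.5 and 5.1 together give (1.3). In terms of the number $N$ of calls, assumed larger than an absolute constant, the optimal worst-case error in high dimension has two regimes. It is of order $LD^2/N$ while $N$ is below a small multiple of $(LD/G)^2$, and of order $LD^2/N^2$ once $N$ exceeds a large multiple of $(LD/G)^2$. When $G=0$, the second regime never begins.
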